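\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\mL}{\mathcal L}
\newcommand{\mH}{\mathcal H}
\newcommand{\mP}{\mathcal P}
\newcommand{\mA}{\mathcal A}
\newcommand{\mK}{\mathcal K}
\newcommand{\F}{\mathrm F}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\core}{\operatorname{core}}

\title{ODELoRA from Random Initialization: Low-Rank Recovery with Nearly Optimal Sample Size at Any Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ODELoRA, LoRA-Pro and Riemannian gradient descent train a low-rank matrix by projecting the full gradient onto a tangent space. Their finite-sample guarantees are local. In Gaussian matrix sensing, the best one uses a spectral initialization and a sample size quadratic in the condition number of the target. We prove global convergence from a random initialization, with no dependence on the condition number. For an $m\times n$ target of rank $k$, with $m\le n$, an adapter of rank $k\operatorname{polylog}(n/\varepsilon)$ reaches accuracy $\varepsilon$ from $nk\operatorname{polylog}(n/\varepsilon)$ measurements in $\operatorname{polylog}(n/\varepsilon)$ steps. The result covers the ODELoRA flow and three of its discretizations, without damping, injected noise or sample splitting. We also determine the error curve: it trails full fine-tuning on infinitely many samples by a time that is doubly logarithmic in the dimension. The proof establishes the stability of an explicit solution of the flow, and then shows that reusing the data produces only perturbations that this solution tolerates.
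\end{abstract}

\section{Introduction}

Low-rank adaptation (LoRA)~\cite{hu} fine-tunes a weight matrix by adding a trainable product $BA$ of rank $r$. Recent optimizers move the factors so that their product follows the full gradient as closely as the rank constraint permits. LoRA-Pro~\cite{pro} does this in discrete time. Gao and Tan~\cite{ode} formulated the corresponding flow on balanced factors, called ODELoRA. In weight space it is the Riemannian gradient flow on the rank-$r$ matrices, an instance of dynamical low-rank approximation~\cite{kl}. Its standard discretization is Riemannian gradient descent (RGD)~\cite{van,wei}.

Gao and Tan prove linear convergence assuming that the factors stay uniformly nondegenerate and that a fixed fraction of the gradient stays tangent. They verify the second assumption near the solution of a one-sided sensing problem. For the standard benchmark, a rank-$k$ target with condition number $\kappa$ observed through $N$ Gaussian measurements, the theory is also local. Wei et al.~\cite{wei} analyzed RGD from a spectral initialization with $N\gtrsim\kappa^2nk^2$. Using the decoupling method of St\"oger and Zhu~\cite{sz}, Cai, Wu and Xia~\cite{cwx} reduced this to $N\gtrsim\kappa^2nk$. Li and Huang~\cite{lh} obtained the same bound for scaled gradient descent, and Wu et al.~\cite{rgn} obtained a rank-linear bound for Riemannian Gauss--Newton. Nuclear norm minimization and iterative hard thresholding need only $N\gtrsim nk$~\cite{cp,svp}, but they are not confined to the tangent directions that LoRA gradients provide.

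Much less is known for random initialization. Hou, Li and Zhang~\cite{hlz1,hlz2} studied RGD and its flow on population losses, and identified the singular critical points that obstruct a global theory. Jia et al.~\cite{jia} treated scaled gradient descent for matrix factorization. For finitely many measurements, the analyses of factored gradient descent~\cite{ss,ssx} and of damped scaled gradient descent~\cite{xu} use a small initialization and $N\gtrsim nk^2\operatorname{poly}(\kappa)$.

In this paper we show that tangent-space training succeeds from a random point, with a sample size that is optimal up to logarithms. Our contributions are as follows.
\begin{enumerate}[label=(\arabic*)]
\item We prove global convergence of the ODELoRA flow, of its Euler scheme, of a LoRA-Pro step and of RGD from $nk\operatorname{polylog}(n/\varepsilon)$ Gaussian measurements. Nothing is assumed about the condition number of the target or about the trajectory.
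\item We determine the spectral error at every time, including its leading constant, and show that the smallest singular value does not collapse.
\item We prove exact recovery by unmodified RGD from $nk\operatorname{polylog}(n\kappa)$ measurements.
\end{enumerate}
These results require an adapter rank that exceeds $k$ by a polylogarithmic factor.

Section~\ref{s2} defines the problem and the algorithms. Section~\ref{s3} constructs the trajectory that they follow. Section~\ref{s4} states the results, and Section~\ref{s5} discusses their limits. The main proofs are in the appendices.

\section{Preliminaries}\label{s2}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\F$ for the Frobenius norm, and $X^+$ for the pseudoinverse. The letter $C$ denotes an absolute constant that may change from line to line, also in exponents. A matrix is $O(x)$ if its spectral norm is at most $Cx$.

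\subsection{Low-Rank Adaptation with Gaussian Measurements}
We subtract the pre-trained weights, so that $W=BA\in\mathbb R^{m\times n}$ is the update, and we take $m\le n$. The target $W^\star$ has rank $k\ge1$ and singular frames $U_\star,V_\star$. For independent standard Gaussian matrices $G_1,\dots,G_N$, let
\[
\mL(W)=\frac1{2N}\sum_{i=1}^N\langle G_i,W-W^\star\rangle^2,\qquad
\mH X=\frac1N\sum_{i=1}^N\langle G_i,X\rangle G_i .
\]
Thus $\nabla\mL(W)=\mH(W-W^\star)$. Fix $\alpha\ge\|W^\star\|$ and put $M=W^\star/\alpha$, with nonzero singular values $\sigma_j\le1$. Training starts from
\[
B_0=\sqrt\alpha\,U_0,\qquad A_0=\sqrt\alpha\,V_0^\top,
\]
where $U_0,V_0$ are Haar distributed orthonormal $r$-frames, independent of each other and of the data.

\subsection{ODELoRA and its Numerical Solvers}
For $W=U\diag(w_1,\dots,w_r)V^\top$ of rank $r$, the tangent projection is
$\mP_W(G)=G-(I-UU^\top)G(I-VV^\top)$. With $G=\nabla\mL(BA)$, ODELoRA~\cite{ode} is
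\begin{equation}\label{factors}
\dot A=-B^+G+XA,\qquad \dot B=-(I-BB^+)GA^+-BX,
\end{equation}
where $X$ solves $HX+XH=B^+GA^\top+(B^+GA^\top)^\top$ with $H=AA^\top+B^\top B$. It preserves the balance $AA^\top=B^\top B$ and gives
\begin{equation}\label{flow}
\dot W=-\mP_W\nabla\mL(W).
\end{equation}
We also consider three discretizations with step size $h$.
\begin{itemize}
\item \emph{ODELoRA--Euler} takes an Euler step of \eqref{factors}. The factors are then rebalanced without changing their product.
\item \emph{LoRA-Pro with zero gauge} takes an Euler step of \eqref{factors} with $X=0$.
\item \emph{RGD} takes a best rank-$r$ approximation of $W-h\mP_WG$.
\end{itemize}
Each has the form $W_+=W+T+Q(W,T)$, where $T=-h\mP_WG$ and $Q$ is homogeneous of degree one. For the first two, multiplying the updated factors gives
\begin{equation}\label{Q}
Q=\big((I-UU^\top)T-\Xi\big)W^+(T+\Xi),\qquad \Xi=hBXA .
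\end{equation}
For ODELoRA--Euler, solving the Sylvester equation gives
\begin{equation}\label{Xi}
\Xi=-\tfrac12U(\Sigma+\Sigma^\top)V^\top,\qquad \Sigma_{ij}=\frac{w_j}{w_i+w_j}(U^\top TV)_{ij}.
\end{equation}
We put $\eta=h/(1-h)$ and assign to iterate $i$ the time $t_i=i\log(1+\eta)$, so that $e^{-t_i}=(1-h)^i$.

\section{The Reference Trajectory}\label{s3}

\subsection{Motivation}
When $\mH=I$, full fine-tuning reduces the error by the factor $e^{-t}$. We therefore rescale:
\[
Y=e^tW/\alpha,\qquad D=Y-e^tM,\qquad E=(I-\mH)D .
\]
The aim is to keep $D$ bounded. The directions of the adapter that have not yet met the target keep singular values close to one in $Y$. The sampling error $E$ is proportional to $D$, so it can remain small compared with these directions at every scale of the target. This is why the condition number disappears.

The difficulty is that the initial overlap with the target is only about $\sqrt{r/m}$. This can be far smaller than $\|E\|$, so a bound on $\|E\|$ cannot protect it. Moreover, the overlaps are amplified at up to $k$ different times, and $E$ depends on the entire past.

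\subsection{An Explicit Solution}
Suppose that $C(k+\log n)\le r\le m/C$, and put
\[
d=\tfrac12\sqrt{r/m+r/n},\qquad \vartheta=\sqrt{(k+\log n)/r}+\sqrt{r/m}.
\]
Let $O_U=U_\star^\top U_0$ and $O_V=V_\star^\top V_0$.

\begin{lemma}\label{overlap}
With probability at least $1-C/n$, one can multiply $U_0,V_0$ on the right by a common orthogonal matrix so that
\[
\tfrac12(O_U+O_V)=[\,dI_k,\,0,\,0\,]+O(\vartheta d),\qquad
\tfrac12(O_U-O_V)=[\,d_1I_k,\,d_2I_k,\,0\,]+O(\vartheta d),
\]
where $d_1^2+d_2^2=d^2$.
\end{lemma}
\begin{proof}
Write $U_0,V_0$ as polar factors of independent Gaussian matrices. A $p\times q$ standard Gaussian matrix with $p\ge q$ has all singular values within $\sqrt q+x$ of $\sqrt p$, except with probability $2e^{-x^2/2}$~\cite{ver}. Hence the matrix obtained by stacking $\sqrt{m/r}\,O_U$ and $\sqrt{n/r}\,O_V$ is within $C\vartheta$ of a matrix with $2k$ orthonormal rows. Pair row $j$ with row $k+j$, rotate each pair by the same suitable angle, and take the resulting rows as the first coordinate vectors.
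\end{proof}

This rotation does not change $W(0)$. Let $\tilde U,\tilde V$ be the polar factors of $(I-U_\star U_\star^\top)U_0$ and $(I-V_\star V_\star^\top)V_0$. Define $\theta(\tau)\in(0,\pi/2)$ by
\[
\theta'=\sin\theta\cos^2\theta,\qquad \sin\theta(0)=d .
\]
For $j\le k$ put $\tau_j=\sigma_j(e^t-1)$, $s_j=\sin\theta(\tau_j)$ and $c_j=\cos\theta(\tau_j)$. With subscripts denoting columns, let
\begin{equation}\label{ref}
\bar Y(t)=\sum_{j\le k}\frac1{c_j}(s_jU_{\star j}+c_j\tilde U_j)(s_jV_{\star j}+c_j\tilde V_j)^\top+\sum_{k<l\le r}\tilde U_l\tilde V_l^\top .
\end{equation}
Finally put $\bar D=\bar Y-e^tM$, $\nu_j=\sigma_je^tc_j^2$, $\omega_j=\nu_js_j$, and
$\ell=\log\cot(\theta(0)/2)=\frac12\log(m/r)+O(1)$.

\begin{lemma}\label{tractrix}
We have $\dot{\bar Y}=\mP_{\bar Y}(e^tM)$ and $\|\bar D(t)\|=\min\{e^t\|M\|,\ell\}+O(1)$. Moreover,
\begin{equation}\label{ints}
(1+\tau_j)c_j\le\ell+2,\quad \int_0^\infty\!\nu_j\,dt\le\ell,\quad \int_0^\infty\!\omega_j\,dt\le\frac\pi2,\quad \int_0^\infty\!\nu_j(1-c_j)\,dt\le\log2 .
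\end{equation}
\end{lemma}
\begin{proof}
Identify the two planes of the $j$-th summand, with basis $e,f$. Put $u=se+cf$ and $v=ce-sf$. Then
\begin{equation}\label{dY}
\frac{d}{d\tau}\,\frac{uu^\top}{c}=s^2uu^\top+sc(uv^\top+vu^\top)=ee^\top-c^2vv^\top,
\end{equation}
which is the tangent projection of $ee^\top$. Integration gives
\[
\tau=\lambda+\frac1c-\frac1{c(0)},\qquad \lambda=\log\frac{\tan(\theta/2)}{\tan(\theta(0)/2)}\le\min\{\tau,\ell\}.
\]
Considering $\theta\le\pi/3$ and $\theta>\pi/3$ separately shows that $\lambda=\min\{\tau,\ell\}+O(1)$. The block of $\bar D$ is
\begin{equation}\label{Dblock}
(s^2/c-\tau-\sigma)\,ee^\top+s(ef^\top+fe^\top)+c\,ff^\top=-\lambda ee^\top+O(1).
\end{equation}
This proves the formula for $\|\bar D\|$ and the first bound in \eqref{ints}. The others follow from $\nu\,dt=d\theta/\sin\theta$.
\end{proof}

\subsection{Relations to Other Analyses}
Our treatment of the data uses Gaussian conditioning, as in approximate message passing~\cite{bol,bm}, in the form used for Wishart matrices in~\cite{bhsw}. We remove one Gaussian direction at a time, which is the idea behind the virtual sequences of~\cite{sz}. Writing entrywise multipliers as averages of two-sided multiplications is classical~\cite{bs}. The new ingredients are a stability estimate for \eqref{ref} that is uniform over the spectrum of the target, and a weighted norm in which the sampling error is small relative to every overlap.

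\section{Theoretical Analysis}\label{s4}

\subsection{Global Convergence}
\begin{assumption}\label{ass}
Let $0<\varepsilon\le1/10$ and $\Lambda=\log(n/\varepsilon)$. For a sufficiently large absolute constant $a$,
\[
k\Lambda^a\le r\le m\Lambda^{-a},\qquad n^{-1}\le h\le\Lambda^{-a},\qquad N\ge nr\,h^{-a}.
\]
For the flow, set $h=\Lambda^{-a}$ in the last condition.
\end{assumption}

\begin{theorem}\label{main}
Suppose that Assumption~\ref{ass} holds. Consider the flow \eqref{flow} or any of its three discretizations. With probability at least $1-C/n$, the trajectory exists up to time $\log(1/\varepsilon)$. At all its times $t\le\log(1/\varepsilon)$, it satisfies $\sigma_r(W(t))\ge\frac12\alpha e^{-t}$ and
\begin{equation}\label{curve}
\Big|\,\|W(t)-W^\star\|-\min\Big\{\|W^\star\|,\ \frac{\alpha e^{-t}}2\log\frac mr\Big\}\Big|\le C\alpha e^{-t}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{appC}. With $r=\lceil k\Lambda^a\rceil$ and $h=\Lambda^{-a}$, the method uses $nk\Lambda^{O(1)}$ measurements and $\Lambda^{O(1)}$ steps to reach spectral error $C\alpha\varepsilon\log n$. Dividing $\varepsilon$ by $Cn$ gives Frobenius error $\alpha\varepsilon$. The target has $k(m+n-k)$ degrees of freedom, so this sample size is optimal up to logarithms. Overestimating $\|W^\star\|$ in the choice of $\alpha$ costs only logarithms.

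Full fine-tuning on the population loss, started at the same point, has error of order $\alpha e^{-t}$. By \eqref{curve}, ODELoRA eventually trails it by time $\log\log(m/r)+O(1)$. On the empirical loss with $N\ll mn$, full fine-tuning does not recover the target, because it moves only in the span of $G_1,\dots,G_N$.

\subsection{Exact Recovery}
\begin{theorem}\label{exact}
Suppose that Assumption~\ref{ass} holds with $\varepsilon\le\sigma_k(W^\star)/(C\alpha n^2)$. With probability at least $1-C/n$, RGD satisfies
\[
\|W_{i+1}-W^\star\|_\F\le(1-h/2)\|W_i-W^\star\|_\F\qquad\text{whenever }t_{i+1}>\log(1/\varepsilon).
\]
In particular, if $\alpha\le n^{O(1)}\|W^\star\|$, then $nk\operatorname{polylog}(n\kappa)$ measurements suffice for exact recovery.
\end{theorem}

Here $r$ and $h$ are chosen as above. Local convergence of overparameterized RGD is known~\cite{lz}. Appendix~\ref{appD} gives the short argument for our step size.

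\subsection{Stability and Decorrelation}
Theorem~\ref{main} follows from two statements about a forced iteration. Let $J=\lceil\Lambda/h\rceil$, which exceeds the number of steps. Let $Z_0,\dots,Z_{J-1}$ be independent standard Gaussian $m\times n$ matrices, independent of the initialization, and write $Z(y)=\sum_ly_lZ_l$.

In any of the three schemes, replace the rescaled gradient $\mH D_i$ by $D_i-E_i$, where
\begin{equation}\label{forcing}
E_i=n^{-1/2}Z(\gamma_i)+\sum_{l\le i}\beta_{il}D_l+F_i .
\end{equation}
We call $(\gamma,\beta,F)$ a \emph{control}. Its \emph{size} is the maximum over $i$ of $\|\gamma_i\|$, $\|\beta_i\|$ and $\|F_i\|_\F/d$. Put $\delta=J^{-3}$ and $\core(X)=[U_\star,\tilde U]^\top X[V_\star,\tilde V]$. We write $\Delta$ for the difference of a quantity between two runs.

\begin{proposition}\label{stab}
With probability at least $1-C/n$, all controls of size at most $\delta$ satisfy the following.
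\begin{enumerate}[label=(\roman*)]
\item $\|D_i-\bar D(t_i)\|\le1/8$.
\item If two controls differ only in $\gamma$, then $\|\Delta D_i\|\le J^C\max_{l<i}\|\Delta\gamma_l\|$.
\item If they differ only in $F$, then $\|\Delta D_i\|_\F\le1$ and
\[
\|\Delta D_i\|_\F\le J^C\big(d+\max_l\|\core(\Delta D_l)\|_\F\big).
\]
\end{enumerate}
\end{proposition}

\begin{proposition}\label{dec}
With probability at least $1-C/n$, all controls of size at most $\delta/2$ satisfy, for all $i$ and all $y\in\mathbb R^J$,
\[
|\langle Z(y),D_i\rangle|\le J^C\sqrt{nr}\Big(\sqrt r\max_{l<i}|\langle y,\gamma_l\rangle|+d\|y\|\Big).
\]
\end{proposition}

The proofs are in Appendices~\ref{appA} and~\ref{appB}. Both statements hold simultaneously for all controls, so they apply to controls that depend on the data. We use the second to show that the true sampling error has the form \eqref{forcing}.

\section{Conclusion and Discussions}\label{s5}
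Tangent-space training recovers an arbitrarily ill-conditioned low-rank matrix from a random point and a nearly minimal number of Gaussian measurements. Its error follows an explicit curve with the exponential rate of population full fine-tuning.

The result has limits. The logarithmic powers are not optimized, so the theorem is asymptotic. Overparameterization is essential in Lemma~\ref{overlap}, and we do not cover $r=k$. Our initialization is balanced and at least as large as the target, unlike the common choice $B_0=0$. We have not analyzed constant step sizes, the Runge--Kutta variants of~\cite{ode}, or non-Gaussian measurements.

\appendix
\section{Proof for Stability (Proposition~\ref{stab})}\label{appA}

All times lie in $[0,1+\log(1/\varepsilon)]\subset[0,\Lambda]$, and $\ell\le\Lambda$. No constant $C$ depends on $a$. We can therefore make each expression $\Lambda^C(\vartheta+h)$ below as small as needed by increasing $a$. Note that $d\le\vartheta$ and $J\le h^{-2}\le n^2$.

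\subsection{Linearization}
In this appendix we identify $X$ with its symmetric dilation $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. Then $\mP_Y(X)=X-P^\perp XP^\perp$, where $P$ projects onto the range of $Y$. Put
\[
e_j^\pm=(U_{\star j},\pm V_{\star j})/\sqrt2,\qquad f_l^\pm=(\tilde U_l,\pm\tilde V_l)/\sqrt2 .
\]
For $j\le k$ let $u_j^\pm=s_je_j^\pm+c_jf_j^\pm$ and $v_j^\pm=c_je_j^\pm-s_jf_j^\pm$. For $l>k$ let $u_l^\pm=f_l^\pm$ and $c_l=1$. The nonzero eigenpairs of $M$ are $(\pm\sigma_j,e_j^\pm)$, and those of $\bar Y$ are $(\pm1/c_l,u_l^\pm)$.

Call the orthogonal complement of all $e_j^\pm,f_l^\pm$ the \emph{bulk}, and let $\Pi$ project onto it. We split $\mathbb R^{m+n}$ into \emph{blocks} of four types:
\begin{itemize}
\item the signal blocks $\operatorname{span}(e_j^\pm,f_j^\pm,f_{k+j}^\pm)$, for $j\le k$;
\item the lines spanned by $f_l^+$, and those spanned by $f_l^-$, for $l>2k$;
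\item the lines of a fixed orthonormal basis of the bulk.
\end{itemize}

For $Y=\bar Y(t)+\xi$ with $\|\xi\|\le1/4$, of any rank, let $P^\perp$ be the spectral projector of $Y$ for the disc $|z|<1/2$. Define
\[
\phi(t,\xi)=-e^tP^\perp MP^\perp=P^\perp(\bar D+\xi)P^\perp-P^\perp Y .
\]
On $|z|=1/2$ the resolvent $R_z=(z-\bar Y)^{-1}$ has norm at most $2$, and
\begin{equation}\label{series}
P^\perp=\frac1{2\pi\mathrm i}\sum_{l\ge0}\oint R_z(\xi R_z)^l\,dz,\qquad
P^\perp Y=\frac1{2\pi\mathrm i}\sum_{l\ge0}\oint zR_z(\xi R_z)^l\,dz .
\end{equation}
Thus $\phi$ is a geometrically convergent series in $\xi$. Its coefficients are block diagonal: each term contains resolvents and at most one factor $\bar D$.

Let $\mA(t)$ be the derivative of $\phi(t,\cdot)$ at $0$. Let $\mathsf U$ have columns $u_l^\pm$, and let $\mathsf V$ have columns $v_j^\pm$ and the basis of the bulk. Put
\[
\Gamma=\mathsf U^\top\bar Y^+\mathsf U=\diag(\pm c_l),\quad
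\Theta=e^t\mathsf V^\top M\mathsf V=\diag(\pm\nu_j,0),\quad
\Omega=e^t\mathsf V^\top M\mathsf U\Gamma .
\]
The only nonzero entries of $\Omega$ are $\omega_j$ at $(v_j^\pm,u_j^\pm)$. Hence $\dot{\mathsf U}=\mathsf V\Omega$ and $\dot{\mathsf V}=-\mathsf U\Omega^\top$. The derivative of $P$ at $0$ is $\bar P^\perp\xi\bar Y^++\bar Y^+\xi\bar P^\perp$, so
\begin{equation}\label{A}
\mA\xi=\bar P^\perp\xi\,\mathsf U\Omega^\top\mathsf V^\top+\mathsf V\Omega\mathsf U^\top\xi\bar P^\perp
+\bar Y^+\xi\,\mathsf V\Theta\mathsf V^\top+\mathsf V\Theta\mathsf V^\top\xi\bar Y^+ .
\end{equation}
In the moving frame $[\mathsf U,\mathsf V]$, the equation $\dot\xi=\mA\xi$ reads
\begin{equation}\label{lin}
\begin{aligned}
\dot\xi_{uu}&=\Omega^\top\xi_{vu}+\xi_{uv}\Omega,&
\dot\xi_{vu}&=\Theta\xi_{vu}\Gamma-\Omega\xi_{uu}+\xi_{vv}\Omega,\\
\dot\xi_{vv}&=0,&
\dot\xi_{uv}&=\Gamma\xi_{uv}\Theta-\xi_{uu}\Omega^\top+\Omega^\top\xi_{vv}.
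\end{aligned}
\end{equation}

The reference trajectory accounts for $O_U+O_V$. To account for $O_U-O_V$, let $\zeta(t)$ be the symmetric solution of \eqref{lin} with the following initial entries: $\pm d_1$ at $(v_j^\mp,u_j^\pm)$, $\pm d_2$ at $(v_j^\mp,u_{k+j}^\pm)$, their transposes, and zero elsewhere.

This solution is block diagonal, has $\zeta_{vv}=0$, and couples only vectors of opposite signs. On such entries the map $\xi_{vu}\mapsto\Theta\xi_{vu}\Gamma$ is nonpositive. Therefore $\|\zeta_{uu}\|_\F^2+2\|\zeta_{vu}\|_\F^2$ is nonincreasing in each block. Since $U_0=\tilde U+U_\star O_U+O(d^2)$, and similarly for $V_0$, Lemma~\ref{overlap} gives
\begin{equation}\label{init}
\|\zeta(t)\|\le Cd,\qquad Y_0=\bar Y(0)+\zeta(0)+O(\vartheta d).
\end{equation}

Write $\mA+\mK$ for the derivative of $\phi(t,\cdot)$ at $\zeta(t)$, and let $\Phi(t,t')$ be its propagator. Every term of $\mK$ contains a factor $\zeta$. Thus, as operators for either the spectral or the Frobenius norm,
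\begin{equation}\label{K}
\|\mK\|\le C\Lambda d,\qquad \|\dot\mK\|\le\Lambda^Cd .
\end{equation}
The second bound uses \eqref{ints} and the fact that $R_z$ has eigenvalues $1/z$ and $c_l/(zc_l\mp1)$.

\subsection{A Weighted Norm}
Let $K_\star=\diag(U_\star,V_\star)$, $K_0=\diag(\tilde U,\tilde V)$ and $S=\diag(s_j)\oplus\diag(s_j)$. With probability at least $1-C/n$, all $\hat Z_l=Z_l/(3\sqrt n)$ are contractions. Let $w$ range over all words in the $\hat Z_l$, including the empty word, and let $|w|$ be the length. Define $\Psi_t\succ0$ by
\[
\Psi_t^2=I+\sum_w(2J)^{-2|w|}\,w^\top K_\star S(t)^{-2}K_\star^\top w .
\]
Then $I\preceq\Psi_t^2\preceq Cd^{-2}I$, and $\Psi_t^2$ decreases with $t$. It changes by at most a factor $4$ in one step, because $\frac d{dt}\log s_j=\nu_jc_j\le C\Lambda$. It commutes with $\diag(I_m,0)$.

Let $\|\cdot\|_*$ stand for either the spectral or the Frobenius norm, and put
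\[
|X|_*=\|\Psi_tX\|_*,\qquad [X]_*=\|X\|_*+\|\Psi_tX\Psi_t^{-1}\|_*\le2|X|_* .
\]
We omit the subscript for the spectral norm. A quantity attached to time $t$ is measured with $\Psi_t$. The basic product rule is
\begin{equation}\label{prod}
|T_0XT_1|_*\le[T_0]\,\min\big\{|X|_*\|T_1\|,\ |X|\,\|T_1\|_*\big\}.
\end{equation}

\begin{lemma}\label{weights}
With probability at least $1-C/n$, the following hold for all $t$.
\begin{enumerate}[label=(\alph*)]
\item $[\hat Z_l]\le3J$, $|K_0|\le C$ and $|K_\star S|\le C$.
\item Let $T$ be a block diagonal contraction that is scalar on the bulk. If its entries between $e_j^\pm$ and the $f$ vectors are at most $s_j$ in modulus, then $[T]\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Appending a letter to each word gives $\hat Z_l\Psi^2\hat Z_l\preceq(2J)^2\Psi^2$, which proves the first bound.

By rotation invariance we may fix $Z,U_0,V_0$ and regard $U_\star,V_\star$ as independent Haar frames. A $1$-Lipschitz function of these frames deviates from its mean by $x$ with probability at most $2e^{-mx^2/C}$~\cite{meckes}. Apply this to bilinear forms on nets of cardinality $e^{Cr}$. For each $w$, except with probability $e^{-r(1+|w|)}$,
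\begin{align*}
K_\star^\top wK_\star&=\diag(\lambda_wI_k,\lambda_w'I_k)+O\big(d\sqrt{1+|w|}\big),\\
K_\star^\top w\diag(U_0,V_0)&=O\big(d\sqrt{1+|w|}\big),
\end{align*}
with scalars $|\lambda_w|,|\lambda_w'|\le1$. There are $J^l$ words of length $l$, and $r\ge C\log n$, so a union bound applies.

The second estimate also holds for $K_0=\diag(U_0,V_0)+O(d)$. The scalar part of the first commutes with $S$, and $\|S^{-1}\|\le1/d$. Summing over words proves (a).

For (b), subtract the scalar by which $T$ acts on the bulk. The terms with left factor $K_0$, and the term from $K_0$ to $K_\star$, have weighted norm at most $C$ by (a). The remaining term is $K_\star T'K_\star^\top$ with $T'$ commuting with $S$. Write it as $(K_\star S)T'(S^{-1}K_\star^\top)$ and use $\|S^{-1}K_\star^\top\Psi^{-1}\|\le1$.
\end{proof}

It follows that $|\bar P|$, $|\zeta|$ and $[R_z]$ are at most $C$. By \eqref{Dblock}, $[\bar D(t')]\le C\Lambda$ in the norm at any time $t\ge t'$. Part (b) also bounds the coefficients in \eqref{A}, and their time derivatives, by $\Lambda^C$. Together with \eqref{K} and $\|\Psi\|\le C/d$, this gives
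\begin{equation}\label{euler}
\big|\big(I+\eta(\mA+\mK)(t_i)-\Phi(t_{i+1},t_i)\big)\xi\big|_*\le\Lambda^Ch^2|\xi|_* .
\end{equation}

\subsection{Linear Stability}
\begin{lemma}\label{linear}
For symmetric $\xi$ and $t'\le t$, we have $\|\Psi_t\Phi(t,t')\xi\|_*\le\Lambda^C\|\Psi_{t'}\xi\|_*$.
\end{lemma}
\begin{proof}
\emph{Step 1: one pair of blocks.} The operator $\mA+\mK$ is a sum of two-sided multiplications by block diagonal matrices. So the submatrix of $\xi$ between blocks $i$ and $j$ evolves by itself. It has at most $36$ entries.

In the moving frame, give $v_i^\pm$ the weight $\pi=1+\Lambda^{-2}/s_i$ and every other vector the weight $1$. Put $\hat\xi_{pq}=(\pi_p+\pi_q)\xi_{pq}$. There are three contributions to the generator in these coordinates.

Each off-diagonal coefficient from \eqref{lin} exchanges $u_i^\pm$ with $v_i^\pm$, or does the same in block $j$. In the first case it is at most $\omega_i(1+\Lambda^{-2}/s_i)=\omega_i+\Lambda^{-2}\nu_i$. Its integral is at most $C$ by \eqref{ints}.

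The diagonal coefficient of an entry between $v_i^\pm$ and a $u$ vector is at most
\[
\nu_i+\frac d{dt}\log\Big(2+\frac{\Lambda^{-2}}{s_i}\Big)=\nu_i(1-c_i)+\frac d{dt}\log(2s_i+\Lambda^{-2}).
\]
This is nonnegative and has integral at most $\log(C\Lambda^2)$. The same holds for block $j$, and all other diagonal coefficients are nonpositive.

Finally, $\mK$ contributes at most $C\Lambda d(1+\Lambda^{-2}/d)\le C/\Lambda$. Gronwall's inequality therefore bounds the propagator of the pair by $C\Lambda^4$.

\emph{Step 2: all pairs together.} Parametrize a signal block by $x=\log(\sigma+\varepsilon)\in[\log\varepsilon,\log(1+\varepsilon)]$. Since $\partial_x\tau\le C(1+\tau)$, the first bound in \eqref{ints} shows that $\log s$, $c$, $\nu$, $R_z$, $\bar D$ and $\zeta/d$ have $x$-derivatives at most $\Lambda^C$. The same then holds for the generator in Step 1. By Duhamel's formula it holds for the pair propagator.

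Fix the two block types, an input position and an output position. There are boundedly many such choices. Each contributes an entrywise multiplication of a submatrix by numbers $\varphi(x_i,j)$, with $|\varphi|+|\partial_x\varphi|\le\Lambda^C$. For a type that is a line, there is no dependence on $x_i$. Now
\[
\varphi(x_i,j)=\varphi(\log\varepsilon,j)+\int_{\log\varepsilon}^{\log(1+\varepsilon)}\mathbf 1_{x\le x_i}\,\partial_x\varphi(x,j)\,dx .
\]
For each $x$, the integrand acts by left and right multiplication with diagonal matrices. So the multiplier has norm at most $\Lambda^C$ for $\|\cdot\|_*$.

The same argument applies to the multiplier $\pi_p/(\pi_p+\pi_q)$. For symmetric $\xi$, the norms $\|\hat\xi\|_*$ and $\|\diag(\pi)\xi\|_*$ are therefore equivalent within $\Lambda^C$. Using $e=cv+su$ and $v=ce-sf$, we conclude that
\begin{equation}\label{signal}
\|\xi(t)\|_*+\|S^{-1}K_\star^\top\xi(t)\|_*\le\Lambda^C\|\Psi_{t'}\xi(t')\|_* .
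\end{equation}

\emph{Step 3: the bulk.} By \eqref{A},
\begin{equation}\label{bulk}
\Pi\mA\xi=\Pi\xi\,\mathsf U\Omega^\top\mathsf V^\top .
\end{equation}
The right multiplier is block diagonal, and each block has integrated norm at most $\pi/2$. Its propagator is thus bounded by $C$. Also $|\Pi\mK\xi|_*\le C\Lambda\|\xi\|_*$ and $[\Pi]\le C$. Duhamel's formula and \eqref{signal} give $|\Pi\xi(t)|_*\le\Lambda^C|\xi(t')|_*$. To finish, write
\[
\xi=\Pi\xi+K_0K_0^\top\xi+(K_\star S)S^{-1}K_\star^\top\xi
\]
and apply Lemma~\ref{weights}(a).
\end{proof}

\subsection{One Step}
Put $\xi_i=D_i-\bar D(t_i)$ and $\rho_i=\xi_i-\zeta(t_i)$. Rescaling the update gives the exact identity
\begin{equation}\label{step}
D_{i+1}=D_i+\eta\,\phi(t_i,\xi_i)+\eta R_i,
\end{equation}
where
\[
R_i=\mP_{Y_i}E_i+\eta^{-1}Q\big((1+\eta)Y_i,T_i\big),\qquad T_i=-\eta\mP_{Y_i}(D_i-E_i).
\]

\begin{lemma}\label{onestep}
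For runs with $|\rho_i|\le1/16$ and $[E_i]\le h$,
\[
|R_i|\le\Lambda^Ch,\qquad |\Delta R_i|_*\le\Lambda^C\big(h|\Delta D_i|_*+[\Delta E_i]_*\big).
\]
The same estimates hold with $\Psi$ replaced by $I$.
\end{lemma}
\begin{proof}
Apply \eqref{prod} to each term of \eqref{series}, placing the weight on the leftmost factor $\xi$ or $\Delta\xi$. This gives $|P|\le C$ and $|\Delta P|_*\le C|\Delta\xi|_*$. Since $\mP_YX=PXP^\perp+XP$,
\begin{equation}\label{proj}
|\mP_YX|\le C[X],\qquad |\Delta(\mP_YX)|_*\le C[X]\,|\Delta\xi|_*+C[\Delta X]_* ,
\end{equation}
where $[X]$ is the larger value in the two runs. This handles $\mP_{Y_i}E_i$. It also gives
\[
|T_i|\le C\Lambda h,\qquad |\Delta T_i|_*\le Ch\big(\Lambda|\Delta D_i|_*+[\Delta E_i]_*\big).
\]
It remains to show that
\begin{equation}\label{Qbound}
|Q|\le\Lambda^C|T|^2,\qquad |\Delta Q|_*\le\Lambda^C\big(|T|\,|\Delta T|_*+|T|^2|\Delta Y|_*\big).
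\end{equation}

For RGD, $Q=-\frac1{2\pi\mathrm i}\oint z\,(z-(1+\eta)Y-T)^{-1}dz$. Expand in $T$. The terms of degree zero and one vanish because $P^\perp Y=0$ and $P^\perp TP^\perp=0$. The resolvent of $(1+\eta)Y$ is $I/z$ plus $P$ times a bounded matrix, so its norm $[\cdot]$ is at most $C$. Now \eqref{prod} and the resolvent identity give \eqref{Qbound}.

For the other two schemes, use \eqref{Q}. The pseudoinverse is bounded and Lipschitz in both norms on rank-$r$ matrices with $\sigma_r\ge1/2$. The left factors of $Q$ and $Q^\top$ are $P^\perp T$, $T$ and $\Xi=P\Xi$. So \eqref{Qbound} follows from \eqref{prod} once we know that
\[
\|\Xi\|\le\Lambda^C\|T\|,\qquad \|\Delta\Xi\|_*\le\Lambda^C\big(\|\Delta T\|_*+\|T\|\,\|\Delta Y\|_*\big).
\]
This is trivial for zero gauge. In \eqref{Xi}, the rescaled singular values lie in $[1/2,C/\varepsilon]$. Cut off the logistic function smoothly outside $[-C\Lambda,C\Lambda]$ and take its Fourier transform. This gives
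\[
\frac{w_j}{w_i+w_j}=\int\psi(x)\,w_i^{-\mathrm ix}w_j^{\mathrm ix}\,dx,\qquad \int|\psi(x)|(1+x^2)\,dx\le C\Lambda .
\]
Hence $\Xi$ is an integral of two-sided products of $T$ or $T^\top$ with blocks of $g_{\pm x}(Y)$. Here $g_x(w)=w^{\mathrm ix}$ for $w\ge1/2$, smoothly cut off to zero for $w\le1/4$.

These functions are bounded by one. The inequality $\|e^{\mathrm iyY}-e^{\mathrm iyY'}\|_*\le|y|\|Y-Y'\|_*$ shows that their matrix Lipschitz constant is at most
$C\|\widehat{g_x'}\|_{L^1}\le C\|g_x'\|_{H^1}\le C(1+x^2)$. This proves both bounds on $\Xi$.
\end{proof}

\subsection{Completion of the Proof}
We first bound the defect of $\bar D+\zeta$ in \eqref{step}. Because $e^{t_{i+1}}-e^{t_i}=\eta e^{t_i}$, the matrix
$\bar D(t_{i+1})-\bar D(t_i)-\eta\phi(t_i,0)$
is, in each block, the second-order Taylor remainder of $\bar Y$ in the variable $\tau$. The increment of $\tau$ is at most $\eta(1+\tau)$. By \eqref{dY}, the second derivative is $O(sc^3)$. So the $j$-th block is $O(h^2\Lambda^2s_j)$, and the weighted norm is at most $Ch^2\Lambda^2$.

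The remaining defect is $\zeta(t_{i+1})-\zeta(t_i)-\eta(\phi(t_i,\zeta)-\phi(t_i,0))$. It is $O(\Lambda^Chd(h+d))$, so its weighted norm is at most $\Lambda^Ch(h+d)$.

Next let $q(\rho)=\phi(t,\zeta+\rho)-\phi(t,\zeta)-(\mA+\mK)\rho$. Each term of its series contains at least two factors $\rho$. Place the weight on the leftmost of the factors $\zeta,\rho,\Delta\rho$. This gives
\[
|q(\rho)|\le C\Lambda|\rho|^2,\qquad |\Delta q|_*\le C\Lambda\max|\rho|\,|\Delta\rho|_* ,
\]
and the same bounds without weights. Combining these estimates with \eqref{euler} and Lemma~\ref{onestep}, we obtain
\begin{equation}\label{rec}
\rho_{i+1}=\Phi(t_{i+1},t_i)\rho_i+\eta R_i',\qquad |R_i'|\le\Lambda^C(h+d+|\rho_i|^2).
\end{equation}

As long as $|\rho_l|\le1/16$ for $l\le i$, a control of size $\delta$ has
\[
[E_i]\le C\delta(J^{3/2}+J^{1/2}\Lambda+1)\le CJ^{-3/2}\le h .
\]
By \eqref{init}, $|\rho_0|\le C\vartheta$. Summing \eqref{rec} with Lemma~\ref{linear} gives
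\[
|\rho_{i+1}|\le\Lambda^C\big(\vartheta+h+\max_{l\le i}|\rho_l|^2\big).
\]
By induction, $|\rho_i|\le\Lambda^C(\vartheta+h)$ for all $i$. This proves (i), and shows that every iterate has rank exactly $r$.

For two controls with the same $\beta$, let $\Delta E_l^0=n^{-1/2}Z(\Delta\gamma_l)+\Delta F_l$. The same summation, applied to differences, gives
\[
\max_{l\le i}|\Delta D_l|_*\le\Lambda^C(\vartheta+h)\max_{l\le i}|\Delta D_l|_*+\Lambda^C\max_{l<i}[\Delta E_l^0]_* .
\]
Absorb the first term on the right. Taking the spectral norm proves (ii). Taking the Frobenius norm, with $[\Delta F_l]_\F\le C\delta$, proves the first part of (iii).

For the second part, put $x=\max_l\|\Delta D_l\|_\F$. The unweighted estimates and \eqref{K} give
\[
\|\Delta D_{i+1}-\Delta D_i-\eta\mA\Delta D_i\|_\F\le h\Lambda^C\big((\vartheta+h)x+d\big).
\]
Multiply by $\Pi$ and use \eqref{bulk}. Since $\omega_j$ changes by a bounded factor in one step, $\sum_i\eta\omega_j(t_i)\le C$. Hence $\|\Pi\Delta D_i\|_\F\le\Lambda^C((\vartheta+h)x+d)$. By symmetry,
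\[
\|\Delta D_i\|_\F\le2\|\Pi\Delta D_i\|_\F+C\|\core(\Delta D_i)\|_\F .
\]
Absorbing the term in $x$ proves (iii). \qed

\section{Proof for Decorrelation (Proposition~\ref{dec})}\label{appB}
We return to rectangular matrices and work on the event of Proposition~\ref{stab}. We include in it the bounds $\|Z_l\|\le3\sqrt n$, so that $\|Z(y)\|\le3\sqrt{Jn}\,\|y\|$. Differences of iterates have rank at most $2r$, and $\|D_i\|_\F\le C\Lambda\sqrt r$. Both sides of the claim are homogeneous and $n^C$-Lipschitz in $y$. It suffices to treat $y$ in a fixed $n^{-C}$-net of the unit sphere.

\emph{Removing one direction.} Replace each $\gamma_l$ by $\gamma_l-\langle y,\gamma_l\rangle y$, and call the new trajectory $D^y$. By Proposition~\ref{stab}(ii),
\[
|\langle Z(y),D_i-D_i^y\rangle|\le2r\|Z(y)\|\,\|D_i-D_i^y\|\le J^Cr\sqrt n\max_{l<i}|\langle y,\gamma_l\rangle| .
\]
Now round the new $\gamma$ within $y^\perp$, and round $\beta$, to fixed $n^{-C}$-nets. Absorb the rounding errors into $F$. This leaves $D^y$ unchanged, and the control has size at most $\delta$. There are at most $\exp(CJ^2\log n)$ choices of $(y,\gamma,\beta)$.

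\emph{The supremum over $F$.} Fix one such choice. The family of trajectories $D^y[F]$, indexed by $F$ with $\max_l\|F_l\|_\F\le\delta d$, is independent of $Z(y)$. Condition on this family. We may assume that it has properties (i) and (iii) of Proposition~\ref{stab}, since these are properties of the family alone.

The sequences $(\core D_l^y[F])_l$ lie in a ball of radius one for the norm $\max_l\|\cdot\|_\F$, in dimension at most $4r^2J$. Choose controls $F^\circ$ whose sequences form a maximal $d$-separated set. There are at most $(3/d)^{4r^2J}$ of them.

The Gaussian variable $\langle Z(y),D_i^y[0]\rangle$ has standard deviation at most $C\Lambda\sqrt r$. Each $\langle Z(y),D_i^y[F^\circ]-D_i^y[0]\rangle$ has standard deviation at most one. By a union bound over all choices, all these variables are at most $J^Cr$ in modulus with probability at least $1-C/n$.

Finally, by (iii), every $F$ has a representative with $\|D_i^y[F]-D_i^y[F^\circ]\|_\F\le J^Cd$. The inner product of this difference with $Z(y)$ is at most $\sqrt{2r}\,\|Z(y)\|J^Cd$. Since $r\le2d\sqrt{nr}$, we conclude that $|\langle Z(y),D_i^y[F]\rangle|\le J^Cd\sqrt{nr}$. \qed

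\section{Proof for Global Convergence (Theorem~\ref{main})}\label{appC}

\subsection{The Discrete Schemes}\label{disc}
\emph{Revealing the data.} View $N\mH$ as a Wishart matrix on $\mathbb R^{mn}$ and condition on the initialization. Choose orthonormal matrices $b_0,b_1,\dots$ successively so that $D_i\in\operatorname{span}(b_0,\dots,b_i)$. If $D_i$ adds no new direction or is undefined, make any measurable choice.

Perform a Cholesky elimination of $N\mH$ in this basis. Given the earlier steps, the remainder before step $l$ is Wishart with $N-l$ degrees of freedom on $\{b_0,\dots,b_{l-1}\}^\perp$. This holds by induction: $b_l$ is determined by the earlier steps, and one Cholesky step leaves an independent Wishart remainder. The Cholesky columns $g_l$ therefore satisfy
\[
N\mH D_i=\sum_{l\le i}g_l\langle g_l,D_i\rangle,\qquad
g_l=\chi_lb_l+Z_l-\sum_{j\le l}b_j\langle b_j,Z_l\rangle .
\]
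Here $\chi_l^2$ is chi-squared with $N-l$ degrees of freedom. We have completed the Gaussian part of $g_l$ to a matrix $Z_l$ using independent randomness. Given the past, $Z_l$ is standard Gaussian. So the $Z_l$ are independent of each other and of the initialization, and both propositions apply.

With probability at least $1-C/n$, for all $l$,
\[
g_l=\sqrt N\,b_l+Z_l+o_l,\qquad \|o_l\|_\F\le J .
\]
Define $x_i,\mu_i\in\mathbb R^J$, supported on $l\le i$, by
\[
x_{il}=\langle b_l,D_i\rangle,\qquad \mu_{il}=N^{-1/2}\langle Z_l+o_l,D_i\rangle .
\]
Then
\begin{equation}\label{true}
(I-\mH)D_i=-\frac{Z(x_i+\mu_i)}{\sqrt N}-\sum_l\mu_{il}b_l-\frac1{\sqrt N}\sum_l(x_{il}+\mu_{il})o_l .
\end{equation}

\emph{Identifying the control.} Put $\varsigma=J^{C_1}\sqrt{nr/N}$ for a large absolute constant $C_1$. Since $N\ge nrJ^{a/2}$, we may assume $\varsigma\le\delta/8$. We show by induction that \eqref{true} has the form \eqref{forcing} with size at most $\delta/2$, and that
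\begin{equation}\label{memory}
|\langle y,\mu_i\rangle|\le2\varsigma\Big(\max_{l<i}|\langle y,x_l\rangle|+d\|y\|\Big)\qquad\text{for all }y .
\end{equation}

Assume both claims for earlier indices, and extend the control by zero. Then $D_0,\dots,D_i$ belong to a forced trajectory, so $\|x_i\|=\|D_i\|_\F\le C\Lambda\sqrt r$. Since $D_i$ has rank at most $2r$,
\[
\|\mu_i\|\le J^C\sqrt{nr/N}\,\|D_i\|_\F\le\|D_i\|_\F .
\]
Set $\gamma_i=-\sqrt{n/N}(x_i+\mu_i)$. Then $\|\gamma_i\|\le\varsigma$, and the last term of \eqref{true} has Frobenius norm at most $\varsigma d$.

Apply Proposition~\ref{dec} to the restriction of $y$ to the indices $l\le i$. Including the contribution of the $o_l$, we get
\[
|\langle y,\mu_i\rangle|\le\varsigma\Big(\max_{l<i}|\langle y,x_l+\mu_l\rangle|+d\|y\|\Big).
\]
The induction hypothesis and $\varsigma\le1/2$ now give \eqref{memory}.

The right side of \eqref{memory} is the support function of the convex set
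\[
\Big\{\sum_{l<i}\beta_lx_l+x:\ \sum_l|\beta_l|\le2\varsigma,\ \|x\|\le2\varsigma d\Big\}.
\]
So $\mu_i$ lies in this set. Consequently $\sum_l\mu_{il}b_l=\sum_{l<i}\beta_lD_l+F$ with $\|F\|_\F\le2\varsigma d$. This completes the induction.

Proposition~\ref{stab}(i) now gives $\|Y_i-\bar Y(t_i)\|\le1/8$ for the true iterates. Since $\sigma_r(\bar Y)\ge1$, Lemma~\ref{tractrix} proves the theorem for the three schemes.

\subsection{The Flow}
The flow evaluates $\mH$ at infinitely many points. We apply the preceding argument to a Taylor approximation that uses few evaluations, and then compare the two.

\emph{The approximation.} Take $h=\Lambda^{-a}$ and $L=\lceil C_2\Lambda^2\rceil$, where $C_2$ is a large absolute constant. Replace $J$ by $L\lceil\Lambda/h\rceil\le h^{-2}$. In step $i$, solve
\begin{equation}\label{taylor}
X'(s)=-\mP_{X(s)}\Big(X(s)-e^{t_i}M-\sum_{l<L}E_{i,l}\Big(\frac s{4h}\Big)^l\Big),\qquad X(0)=Y_i,
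\end{equation}
and set $Y_{i+1}=(1+\eta)X(t_{i+1}-t_i)$.

Let $D_{i,l}$ be the coefficient of $(s/4h)^l$ in $X(s)-e^{t_i}M$. Then $D_{i,0}=D_i$, and $D_{i,l}$ depends only on $D_i$ and on the $E_{i,l'}$ with $l'<l$. It has rank at most $2Lr$ for $l<L$, because $X(s)$ locally has an analytic rank-$r$ factorization. List the $D_{i,l}$ with $l<L$ in lexicographic order, and impose \eqref{forcing} on this list.

\emph{Stability.} As before, $[E_{i,l}]\le CJ^{-3/2}$, so $\sum_l[E_{i,l}]\le h$. By \eqref{series}, the right side of \eqref{taylor} is holomorphic near $\bar Y(t_i)$ and satisfies \eqref{proj}. Picard iteration gives a holomorphic solution on $|s|\le4h$, with
\[
|X(s)-Y_i|\le C\Lambda h,\qquad
|\Delta(X(s)-Y_i)|_*\le Ch\Big(\Lambda|\Delta D_i|_*+\sum_l[\Delta E_{i,l}]_*\Big).
\]
By Cauchy's estimate, the same bounds hold for $D_{i,l}$ and $\Delta D_{i,l}$ when $l\ge1$. Insert the displayed bounds into the integral form of \eqref{taylor} and use \eqref{series}. This gives \eqref{step} and Lemma~\ref{onestep}, with $[\Delta E_i]_*$ replaced by $\sum_l[\Delta E_{i,l}]_*$. All these estimates also hold without weights.

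The rest of Appendix~\ref{appA} uses only these bounds, so Proposition~\ref{stab} holds for the whole list. In Appendix~\ref{appB} and Section~\ref{disc}, the larger ranks change only the powers of $J$. We may therefore take $E_{i,l}=(I-\mH)D_{i,l}$.

Let $\tilde W(t_i+s)=\alpha e^{-t_i}X(s)$ be the resulting curve, and let $\tilde D=e^t(\tilde W-W^\star)/\alpha$. With probability at least $1-C/n$, we have $\|\tilde D-\bar D\|\le1/4$ at all times, and $\|\mH\|\le\operatorname{tr}\mH\le2mn$. Since $s\le2h$, the omitted Taylor coefficients contribute at most $n^C2^{-L}$. Hence $\|\mH\tilde D\|\le C\Lambda$, and $\tilde W$ solves \eqref{flow} up to a rescaled defect of Frobenius norm at most $n^C2^{-L}$.

\emph{Comparison.} For $N\ge Cnr$, Gaussian measurements have rank-$4r$ restricted isometry constant at most $1/8$ with probability at least $1-Ce^{-N/C}$~\cite{cp}. By polarization,
\begin{equation}\label{rip}
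\|\mP_W(\mH-I)X\|_\F\le\tfrac18\|X\|_\F\qquad\text{whenever }\operatorname{rank}X\le2r .
\end{equation}
Let $\epsilon(t)=e^t(W-\tilde W)/\alpha$. Up to the defect,
\[
\dot\epsilon=\epsilon-\mP_W\mH\epsilon-(\mP_W-\mP_{\tilde W})\mH\tilde D .
\]
While $\|\epsilon\|_\F\le1/8$, the range projectors of $W$ and $\tilde W$ differ by at most $C\|\epsilon\|_\F$ in Frobenius norm. Thus
$\|\dot\epsilon\|_\F\le C\Lambda\|\epsilon\|_\F+n^C2^{-L}$.
Gronwall's inequality gives $\|\epsilon\|_\F\le n^Ce^{C\Lambda^2}2^{-L}<1/8$.

So $W(t)$ stays in a compact subset of the rank-$r$ matrices and satisfies both conclusions. The balanced factors in \eqref{factors} also exist throughout, since their singular values are the square roots of those of $W(t)$. \qed

\section{Proof for Exact Recovery (Theorem~\ref{exact})}\label{appD}
Write $\sigma=\sigma_k(W^\star)$. By Theorem~\ref{main}, the last iterate with $t_i\le\log(1/\varepsilon)$ satisfies $\|W_i-W^\star\|_\F\le\sigma\sqrt h/8$. We show that this bound implies the stated contraction, which then propagates it. If an iterate loses rank, its singular frames are completed arbitrarily to $r$ columns.

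Let $W$ have rank at most $r$ and frames $U,V$. Since $W^\star=W^\star(W^\star)^+W^\star$,
\[
(I-UU^\top)W^\star(I-VV^\top)=(I-UU^\top)(W^\star-W)(W^\star)^+(W^\star-W)(I-VV^\top).
\]
So the normal part of $W^\star$ has Frobenius norm at most $\|W-W^\star\|_\F^2/\sigma$. With \eqref{rip}, the matrix $X=W_i-h\mP_{W_i}\nabla\mL(W_i)$ satisfies
\[
\|X-W^\star\|_\F\le(1-3h/4)\|W_i-W^\star\|_\F .
\]
The residual $R=X-W_{i+1}$ is normal at $W_{i+1}$, and $\|W_{i+1}-W^\star\|_\F\le2\|X-W^\star\|_\F$. Therefore
\begin{align*}
\|W_{i+1}-W^\star\|_\F^2&=\|X-W^\star\|_\F^2-\|R\|_\F^2+2\langle R,W^\star\rangle\\
&\le\|X-W^\star\|_\F^2+16\|X-W^\star\|_\F^4/\sigma^2\le(1+h/4)\|X-W^\star\|_\F^2 .
\end{align*}
The claim follows from $(1-3h/4)(1+h/8)\le1-h/2$. \qed

\end{document}
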